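# Only the Environment's Variance Costs $\epsilon^{-2}$ in Policy Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Under weak gradient domination, variance-reduced Policy Gradient (PG) learns an $\epsilon$-optimal policy from $\widetilde O(\epsilon^{-2})$ trajectories. Cesani, Papini and Restelli (2026) match this rate with a lower bound based on random transitions. We determine what happens when the environment has little or no randomness. If every deterministic policy has return variance at most $\sigma^2$, the minimax number of trajectories is
$$\widetilde\Theta\Big(\kappa^3\Big(\frac{\sigma^2}{\epsilon^2}+\frac{V_{\max}}{\epsilon}\Big)\Big),$$
where $V_{\max}$ bounds the return and $\kappa$ combines the domination constant, the policy regularity and the horizon. In deterministic environments the optimal rate is therefore $\epsilon^{-1}$. It is attained by a gradient-only algorithm that does not know $\sigma$ and ends by freezing the policy's random seed. Leaving the policy class is necessary: every learner that returns one of its members needs $\widetilde\Omega(\kappa^3V_{\max}^2\epsilon^{-2})$ trajectories, even when $\sigma=0$.

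**Table 1.** Trajectories needed under weak gradient domination with constant $\chi$. Here $H=(1-\gamma)^{-1}$, and the reward and regularity constants equal one.

| Result | Environment | Output policy | Complexity |
|---|---|---|---|
| LVR-PG (Cesani et al., 2026) | any | in the class | $\widetilde O(\chi^3H^4\epsilon^{-2})$ |
| Lower bound (Cesani et al., 2026) | stochastic | in the class | $\Omega(H^2\epsilon^{-2})$ |
| **Theorems 1(ii) and 2** | deterministic | in the class | $\widetilde\Theta(\chi^3H^{7/2}\epsilon^{-2})$ |
| **Theorems 1(i) and 3** | deterministic | any | $\widetilde\Theta(\chi^3H^{5/2}\epsilon^{-1})$ |
| **Theorems 1(i) and 3** | variance $\sigma^2$ | any | $\widetilde\Theta\big(\chi^3H^{3/2}(\sigma^2\epsilon^{-2}+H\epsilon^{-1})\big)$ |

## 1 Introduction

A PG estimate is noisy for two reasons: the environment responds at random, and the policy draws its actions at random. Often the second source dominates. A physics simulator started from a fixed state is deterministic. So is the environment of a language model that answers a fixed prompt and is scored by a fixed verifier.

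The theory of PG under Weak Gradient Domination (WGD) treats the two sources alike. The rate $\widetilde O(\epsilon^{-2})$ was obtained with Hessian-vector products by Fatkhullin et al. (2023), and with gradients alone by the LVR-PG framework of Cesani et al. (2026). The latter also prove an $\Omega(\epsilon^{-2})$ lower bound, which they attribute to stochastic dynamics. Other recent lower bounds concern oracles that hide states and actions (Paczolay et al., 2026; Masiha et al., 2026). Guarantees that improve in nearly deterministic environments are known for tabular problems (Zanette and Brunskill, 2019; Zhou et al., 2023), but they scale with the numbers of states and actions.

We ask whether the randomness of the policy must also be paid for at the rate $\epsilon^{-2}$. The answer depends on what the learner may return. If action sampling creates much variance, then some random seeds perform well above average. Selecting such a seed gains enough to offset the optimization error that this variance caused.

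Similar offsets give fast rates in aggregation (Audibert, 2007) and in classification with abstention (Bousquet and Zhivotovskiy, 2021). The closest idea is due to Bhaskara et al. (2023), who show in finite bandits that keeping the better of two probes gains an amount proportional to the variance. To use it here, we need a dimension-free PG guarantee in terms of the variance of the algorithm's own iterates.

**Original Contributions.**

- Section 3 gives lower bounds for learners that know the policy class, play arbitrary policies and observe entire trajectories. They show that LVR-PG, like every method that returns a policy in the class, is quadratically suboptimal in deterministic environments.
- Section 4 introduces Freeze-PG, which combines a three-component defensive mixture with a tournament among random seeds.
- Section 5 shows that Freeze-PG is optimal, up to logarithms, jointly in the accuracy, the environment's variance, the domination constant and the horizon.

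## 2 Preliminaries

**Notation.** We write $x_+=\max\{x,0\}$. Norms are Euclidean unless marked otherwise. The letters $c,C$ denote positive universal constants that may change between lines.

**Interaction Protocol.** Consider a Markov Decision Process (MDP) with Borel state and action spaces, rewards in $[-R_{\max},R_{\max}]$ and discount factor $\gamma$. Put $H=(1-\gamma)^{-1}$ and $V_{\max}=HR_{\max}$. The MDP is *deterministic* if its initial state, transitions and rewards are. The expected discounted return of a policy $\pi$ is $J(\pi)$.

The learner knows a differentiable policy class $\{\pi_\theta:\theta\in\Theta\}$, where $\Theta\subseteq\mathbb R^d$ is closed and convex. We write $J(\theta)=J(\pi_\theta)$ and $J^*=\sup_\Theta J$. To collect a trajectory, the learner plays any policy for a number of steps of its choice. Its output $\hat\pi$ is compared with $J^*$. The learner is *proper* if $\hat\pi$ always belongs to the class.

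**Gradient Mapping.** Let $\mathcal P_\Theta$ be the Euclidean projection, and let $\mathcal G_\eta(\theta)=\eta^{-1}\big(\mathcal P_\Theta(\theta+\eta\nabla J(\theta))-\theta\big)$. The projection inequality reads $\langle\nabla J-\mathcal G_\eta,\,u-\theta-\eta\mathcal G_\eta\rangle\le0$ for all $u\in\Theta$. It implies
$$\|\mathcal G_\eta\|^2\le\langle\nabla J,\mathcal G_\eta\rangle,\qquad \langle\nabla J,u-\theta\rangle\le\big(\eta\|\nabla J\|+\|u-\theta\|\big)\|\mathcal G_\eta\|.\tag{1}$$

**Frozen Policies.** Any policy in the class can be implemented as $a_t=\Psi(\theta,s_t,\omega_t)$, where $\Psi$ is measurable and the $\omega_t$ are independent uniform variables. Fixing the *seed* $\omega=(\omega_t)_{t\ge0}$ gives a deterministic, time-dependent policy $\pi_\theta^\omega$. Running $\pi_\theta$ is the same as drawing $\omega$ and running $\pi_\theta^\omega$.

## 3 Learning Framework

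**Assumptions.** The first two assumptions are those of Cesani et al. (2026).

**Assumption 1 (Regularity).** For all $s,a,\theta,\theta'$,
$$\|\nabla\log\pi_\theta(a|s)\|\le C_1,\qquad \mathbb E_{a\sim\pi_\theta(\cdot|s)}\|\nabla\log\pi_\theta(a|s)-\nabla\log\pi_{\theta'}(a|s)\|^2\le L_S^2\|\theta-\theta'\|^2.$$

Under this assumption, $\nabla J$ is $L$-Lipschitz with $L=R_{\max}H^2(C_1^2+L_S)$ (Cesani et al., 2026, Lemma D.2).

**Assumption 2 (WGD).** For some $\eta\in(0,1/L]$ and all $\theta\in\Theta$,
$$J^*-J(\theta)\le\chi\|\mathcal G_\eta(\theta)\|+\psi.$$

The constraint set matters: when $\Theta=\mathbb R^d$, this inequality makes every policy in the class $\psi$-optimal (Naskar et al., 2026).

**Assumption 3 (Environment Variance).** Under every deterministic, possibly time-dependent policy, the discounted return has variance at most $\sigma^2$.

Assumption 3 always holds with $\sigma=V_{\max}$. In deterministic MDPs it holds with $\sigma=0$, although the return of $\pi_\theta$ can still have variance of order $V_{\max}^2$.

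Define
$$G=\max\{C_1,\sqrt{L_S}\},\qquad \kappa=\chi G\sqrt H.$$
By increasing $\chi$ if needed, we assume $\kappa\ge1$. The goal is
$$\mathbb E\big[(J^*-\psi-J(\hat\pi))_+\big]\le\epsilon.\tag{2}$$
The positive part prevents runs that beat $J^*$ from compensating for runs that fail.

**Lower Bounds for Policy Optimization.** Call an MDP *admissible* if Assumption 2 holds with constant $\chi$ and $\psi=\epsilon$ for every $\eta\in(0,1/L]$. A learner *succeeds* on it if $J^*-J(\hat\pi)\le4\epsilon$ with probability at least $1/2$. By Markov's inequality, (2) implies success. For a proper learner, so does the guarantee $J^*-\mathbb EJ(\hat\pi)\le\psi+\epsilon$ of LVR-PG.

**Theorem 1 (Lower Bounds).** There are universal constants $c,\kappa_0>0$ with the following property. Fix $\gamma\in[1/2,1)$ and $R_{\max},G,\chi>0$ with $\kappa\ge\kappa_0$. Fix also $\sigma\in[0,V_{\max}]$ and $0<\epsilon\le cV_{\max}$. There is a policy class with $O(\log\kappa)$ parameters, satisfying Assumption 1 with $C_1=G$ and $L_S=G^2$, such that the following holds for any learner that collects at most $n$ trajectories.

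(i) If it succeeds on every admissible MDP satisfying Assumption 3, then
$$n\ge\frac{c\,\kappa^3}{\log^6\kappa}\Big(\frac{\sigma^2}{\epsilon^2}+\frac{V_{\max}}\epsilon\Big).$$

(ii) If it is proper and succeeds on every admissible deterministic MDP, then
$$n\ge\frac{c\,\kappa^3}{\log^6\kappa}\cdot\frac{V_{\max}^2}{\epsilon^2}.$$

The proof is in Appendix D. Up to logarithms, the instance hides $\kappa$ passwords that must be found in order, each through a signal of size $\epsilon/\kappa$. It draws on the hidden paths of Vavasis (1993) and the chains of Arjevani et al. (2023). Zhang et al. (2026) use related hidden regions along a clock coordinate for zeroth-order optimization. Here the landscape must also be gradient dominated everywhere and arise from a known policy class.

**Matching the Lower Bound.** By part (ii), no improvement of the gradient estimator can reach $\epsilon^{-1}$ on its own. The algorithm must also change its output.

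## 4 The Freeze-PG Algorithm

Fix a power of two $n\ge8$ and set
$$\ell=\log n,\quad T=\lceil H\ell\rceil,\quad \Gamma=G\sqrt T,\quad \beta=\frac{6\ell}n,\quad \lambda=2\chi\beta,\quad \alpha=\Gamma\lambda.$$
We take $n$ large enough that $\alpha\le1$; otherwise the guarantees below are trivial. All trajectories have $T$ steps. Let $R=\sum_{t<T}\gamma^tr(s_t,a_t)$, and denote its mean and variance under $\pi_\theta$ by $J_T(\theta)$ and $v(\theta)$.

**Tilted Defensive Sampling.** Let $\theta,\theta'$ be consecutive iterates. Denote their trajectory densities by $p,p'$ and their trajectory scores by $Z,Z'$, so that $Z=\sum_{t<T}\nabla\log\pi_\theta(a_t|s_t)$.

LVR-PG samples from the defensive mixture $(p+p')/2$ (Owen and Zhou, 2000; Paczolay et al., 2026). Under Assumption 1, however, the score may change most on exactly the rare actions that cause the return variance. We add a component that visits those actions more often. Define
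$$\Delta(s,a)=\nabla\log\pi_{\theta'}(a|s)-\nabla\log\pi_\theta(a|s),\qquad \zeta(s,a)=\frac{\|\Delta(s,a)\|^2}{\mathbb E_{a'\sim\pi_\theta(\cdot|s)}\|\Delta(s,a')\|^2},$$
with $\zeta=1$ when the denominator vanishes. Set
$$\tilde p=p\cdot\frac1T\sum_{t<T}\zeta(s_t,a_t),\qquad q=\frac{p+p'+\tilde p}3.$$
To sample from $\tilde p$, follow $\pi_\theta$ except at one uniformly chosen step, where the action is drawn from $\zeta\pi_\theta$.

Draw one trajectory from $q$, and let $b$ be the return of an independent trajectory of $\pi_\theta$. Define
$$U(\theta,\theta')=(R-b)\,\frac{p'Z'-(1-\alpha)pZ}{q}.\tag{3}$$
The transition probabilities cancel in this ratio.

**The Seed Tournament.** Let $\mathcal D$ be a distribution over policies and let $B=\lceil8\log(8n^2)\rceil$. To *evaluate a policy at size $m$*, compute $B$ independent averages of $m$ returns each and take their median.

For each $j=0,\dots,\log_2n$, the tournament draws $2^j$ policies from $\mathcal D$, evaluates each at size $n/2^j$, and keeps the best. It then evaluates each of these winners at size $n$ and returns the best. In total it uses $O(n\ell^2)$ trajectories.

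> **Algorithm 1: Freeze-PG**
>
> 1. Choose any $\theta_0\in\Theta$ and set $g_0=0$.
> 2. For $k=0,\dots,n-1$:
>    - choose $\theta_{k+1}\in\arg\max\{\langle g_k,\theta\rangle:\theta\in\Theta,\ \|\theta-\theta_k\|\le\lambda\}$;
>    - set $g_{k+1}=(1-\alpha)g_k+U(\theta_k,\theta_{k+1})$.
> 3. Let $w$ be the distribution on $\{0,\dots,n\}$ with $w_k\propto(1-\beta/2)^{-k}$. Let $\mathcal D$ be the law of $\pi^\omega_{\theta_k}$ for $k\sim w$ and a fresh seed $\omega$.
> 4. Return the winner $\hat\pi$ of the tournament on $\mathcal D$.

Step 2 is the STORM recursion (Cutkosky and Orabona, 2019) with normalized steps, as in Fatkhullin et al. (2023). Fixing random numbers in policy search goes back to Ng and Jordan (2000). The geometric brackets resemble those of Hyperband (Li et al., 2018).

## 5 Convergence and Optimality

Define the random averages
$$\bar r=\sum_kw_k\,(J^*-\psi-J(\theta_k))_+,\qquad \bar v=\sum_kw_k\,v(\theta_k).$$
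Let $\delta_n=C_0\kappa^3\ell^6/n$, where $C_0$ is a sufficiently large universal constant. The next two theorems are proved in Appendix C.

**Theorem 2 (Variance-Adaptive Convergence).** Under Assumptions 1 and 2,
$$\mathbb E\Big[\frac{\bar r^2}{\bar v+V_{\max}^2\delta_n}\Big]\le\delta_n.$$

Since $\bar v\le V_{\max}^2$, returning $\theta_k$ with $k\sim w$ gives a proper learner that matches Theorem 1(ii). The tournament does better.

**Theorem 3 (Global Convergence of Freeze-PG).** Under Assumptions 1–3,
$$\mathbb E\big[(J^*-\psi-J(\hat\pi))_+\big]\le C\big(\sigma\sqrt{\delta_n}+V_{\max}\delta_n\big).$$
Consequently, for $\epsilon\le V_{\max}$, Freeze-PG achieves (2) with
$$\widetilde O\Big(\kappa^3\Big(\frac{\sigma^2}{\epsilon^2}+\frac{V_{\max}}\epsilon\Big)\Big)$$
trajectories. The bound does not depend on the number of parameters, states or actions.

*Proof sketch.* Take $V_{\max}=1$, and let $u$ be the variance of the value of a policy drawn from $\mathcal D$.

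**Part I: The Cost of Variance.** By the law of total variance, $\bar v$ is at most about $u+\sigma^2$. Theorem 2 then bounds the optimization error by roughly $\sqrt{\delta_nu}+\sigma\sqrt{\delta_n}+\delta_n$.

**Part II: The Gain from Variance.** Up to lower-order errors, the tournament winner exceeds the mean value under $\mathcal D$ by at least $u/2$.

**Part III: Cancellation.** For every $u\ge0$, we have $\sqrt{\delta_nu}-u/2\le\delta_n/2$. ∎

**Remark (Random Prompts).** Randomness of the initial state counts toward $\sigma^2$. Suppose, however, that the two trajectories in (3) can share their initial state, as when two responses are sampled for one prompt. Applying Lemma A.1 conditionally on that state proves Theorem 2 with $v(\theta)=\mathbb E\,\mathrm{Var}_\theta(R\mid s_0)$. Two returns of $\pi_\theta$ from the same initial state satisfy
$$\mathbb E\max\{R,R'\}=J_T(\theta)+\tfrac12\mathbb E|R-R'|\ge J_T(\theta)+\frac{v(\theta)}{2V_{\max}}.$$
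The same cancellation therefore applies. For $k\sim w$, the better of two responses of $\pi_{\theta_k}$ has expected return at least $J^*-\psi-CV_{\max}\delta_n$, whatever the value of $\sigma$.

## 6 Conclusions

Under WGD, only the variance of the environment forces the rate $\epsilon^{-2}$. The variance of action sampling costs $\epsilon^{-1}$ if the learner may freeze its seed, and $\epsilon^{-2}$ if it must return a policy in the class.

Our bounds leave logarithmic gaps. The lower bounds use continuous actions and $\psi=\epsilon$, and the upper bound lets the learner choose the trajectory length. We have not determined the optimal rates for a fixed finite action set, or when geometric stopping is imposed on the learner.

## A Mean-Squared Smoothness

In all appendices we rescale the rewards so that $V_{\max}=1$. With $\eta$ rescaled accordingly, $\chi$ is unchanged. The parameter choices give
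$$\frac1n\le2\beta\le\alpha\le1,\qquad 1\le\Gamma\chi\le\kappa\sqrt{2\ell},\qquad L\le2\Gamma^2,\qquad \gamma^T\le\frac1n.$$
The per-step scores are martingale differences, so a sum of $t$ of them has expected norm at most $G\sqrt t$. Hence $\|\nabla J_T\|\le\Gamma$ and, by Jensen's inequality,
$$\|\nabla J-\nabla J_T\|\le(1-\gamma)\sum_{t\ge T}\gamma^tG\sqrt{t+1}\le\gamma^TG\sqrt{T+H}\le\frac{2\Gamma}n.\tag{4}$$

**Lemma A.1.** If $\|\theta'-\theta\|\le\lambda$, then $U=U(\theta,\theta')$ satisfies
$$\mathbb EU=\nabla J_T(\theta')-(1-\alpha)\nabla J_T(\theta),\qquad \mathbb E\|U\|^2\le C\,\Gamma^2\alpha^2\ell^2\,(v(\theta)+\alpha).$$

*Proof.* The first claim follows from the likelihood-ratio identity and $\int pZ=\int p'Z'=0$. For the second, write
$$p'Z'-(1-\alpha)pZ=(p'-p)Z'+p(Z'-Z)+\alpha pZ.$$
Let $Y=\log(p'/p)$. Then
$$\frac{(p'-p)^2}{q}\le3(p+p')\tanh^2(Y/2)\le(p+p')Y^2.$$
By Cauchy–Schwarz, Assumption 1 and the definition of $\zeta$,
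$$\|Z'-Z\|^2\le T\sum_{t<T}\|\Delta(s_t,a_t)\|^2\le T^2G^4\lambda^2\,\frac{\tilde p}p=\Gamma^2\alpha^2\,\frac{\tilde p}p.$$
Using $q\ge\tilde p/3$ and $q\ge p/3$, we obtain
$$\mathbb E\|U\|^2\le9\,\mathbb E_b\int(R-b)^2\Big[(p+p')Y^2\|Z'\|^2+\Gamma^2\alpha^2p+\alpha^2p\|Z\|^2\Big].\tag{5}$$

*Moments of $Y$, $Z$ and $Z'$.* Integrating the score bounds along the segment from $\theta$ to $\theta'$ gives
$$\Big|\log\frac{\pi_{\theta'}(a|s)}{\pi_\theta(a|s)}\Big|\le G\lambda,\qquad \|\pi_{\theta'}(\cdot|s)-\pi_\theta(\cdot|s)\|_1\le G\lambda\le T^{-1/2},\qquad \|p'-p\|_1\le\alpha.$$
Each summand of $Z$ or $Z'$ has norm at most $G$ and is conditionally centered under its own policy. Under either policy, its conditional mean therefore has norm at most $G/\sqrt T$.

Each summand of $Y$ is bounded by $G\lambda$. Its conditional mean is nonpositive under $\pi_\theta$ and nonnegative under $\pi_{\theta'}$. These two means differ by at most $G\lambda/\sqrt T$, so both are bounded by that quantity.

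A Hilbert-space martingale that starts at zero and has $T$ increments of norm at most $a$ ends with norm above $x$ with probability at most $2e^{-x^2/(2Ta^2)}$ (Pinelis, 1994, Theorem 3.5). Apply this after subtracting the conditional means. Under both $p$ and $p'$, for every $m\ge1$, it yields
$$\|Y\|_{L^m}\le C\alpha\sqrt m,\qquad \|Z\|_{L^m},\ \|Z'\|_{L^m}\le C\Gamma\sqrt m.$$

*Conclusion.* Let $W=(R-b)^2\in[0,4]$. Its mean is $2v(\theta)$ under $p$, and at most $2v(\theta)+4\alpha$ under $p'$. Under either law,
$$\|W\|_{L^{\ell/(\ell-1)}}\le4^{1/\ell}(2v(\theta)+4\alpha)^{1-1/\ell}\le\alpha^{-1/\ell}(2v(\theta)+4\alpha)\le e\,(2v(\theta)+4\alpha).$$
Applying Hölder's inequality with exponents $\ell/(\ell-1)$ and $\ell$ to (5) finishes the proof. ∎

## B Intermediate Results

Write $r(\theta)=(J^*-\psi-J(\theta))_+$.

**Lemma B.1 (Local Improvement).** For every $\theta\in\Theta$, there is $\theta^+\in\Theta$ with $\|\theta^+-\theta\|\le\lambda$ and $J(\theta^+)\ge J(\theta)+\beta r(\theta)$.

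*Proof.* Assume $r(\theta)>0$, since otherwise $\theta^+=\theta$ works. Put $a=r(\theta)/(\chi+\lambda)$, and note that $a\lambda\ge\beta r(\theta)$. Let $\theta^+$ maximize $J(u)-a\|u-\theta\|$ over the points $u\in\Theta$ within distance $\lambda$ of $\theta$.

If $\|\theta^+-\theta\|=\lambda$, then $J(\theta^+)\ge J(\theta)+a\lambda$.

Otherwise, local optimality gives $\langle\nabla J(\theta^+),u-\theta^+\rangle\le a\|u-\theta^+\|$ for all $u\in\Theta$. Taking $u=\theta^++\eta\mathcal G_\eta(\theta^+)$ and using (1) shows that $\|\mathcal G_\eta(\theta^+)\|\le a$. By WGD,
$$J^*-\psi-J(\theta^+)\le\chi a=r(\theta)-a\lambda.\qquad∎$$

**Lemma B.2 (Recurrence).** Let $x_k,y_k\ge0$ satisfy $x_{k+1}\le(1-a)x_k+y_k$ for $k<n$, where $\beta\le a\le1$. Then
$$\sum_kw_kx_k\le\frac2a\Big(n^{-3}x_0+\sum_kw_ky_k\Big).$$

*Proof.* Let $S=\sum_kw_kx_k$. Multiply the recurrence by $w_k=(1-\beta/2)w_{k+1}$ and sum over $k<n$. This gives
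$$(1-\beta/2)(S-w_0x_0)\le(1-a)S+\sum_kw_ky_k.$$
Conclude using $a-\beta/2\ge a/2$ and $w_0\le(1-\beta/2)^n\le n^{-3}$. ∎

**Lemma B.3 (Seed Tournament).** Suppose $\mathrm{Var}(R)\le\bar\sigma^2$ under every policy drawn from $\mathcal D$. Let $X=J_T(\pi)$ for $\pi\sim\mathcal D$. With probability at least $1-1/n$, the winner satisfies
$$J_T(\hat\pi)\ge\mathbb EX+\tfrac12\mathrm{Var}X-\frac{12\ell}n-80\,\bar\sigma\sqrt{\frac\ell n}.$$

*Proof.* By the inequalities of Chebyshev and Hoeffding, an evaluation at size $m$ errs by more than $2\bar\sigma/\sqrt m$ with probability at most $e^{-B/8}$. There are at most $4n$ evaluations. All of them are therefore accurate, except with probability $1/(2n)$.

Let $Q$ be the nonincreasing quantile function of $X$, so that $\Pr(X\ge Q(u))\ge u$ for $u\in(0,1)$. Whenever $3\ell<2^j$, bracket $j$ contains a policy of value at least $Q(3\ell/2^j)$, except with probability $n^{-3}$. The total failure probability is at most $1/n$.

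Assume that none of these failures occurs, and let $x=J_T(\hat\pi)$. For $u\in[3\ell/n,1)$, take the smallest $j$ with $2^j\ge3\ell/u$. Then $2^j\le\min\{n,6\ell/u\}$. Accounting for the errors in both rounds of selection gives
$$Q(u)\le x+8\bar\sigma\sqrt{2^j/n}\le x+8\bar\sigma\sqrt{6\ell/(nu)}.$$
For smaller $u$ we use $Q(u)-x\le2$. Integrating over $u$, with $x$ held fixed, yields
$$\mathbb E(X-x)_+\le6\ell/n+40\,\bar\sigma\sqrt{\ell/n}.$$
Finally, $|X-x|\le2$ implies
$$\mathrm{Var}X\le\mathbb E(X-x)^2\le2\,\mathbb E|X-x|=2(x-\mathbb EX)+4\,\mathbb E(X-x)_+.$$
Rearranging proves the claim. ∎

## C Convergence

### C.1 Proof of Theorem 2

**Part I: The Optimization Error.** Let $e_k=g_k-\nabla J_T(\theta_k)$, and let $\theta_k^+$ be given by Lemma B.1. The update rule ensures $\langle g_k,\theta_{k+1}-\theta_k^+\rangle\ge0$. Expanding $J$ around $\theta_k$ and using smoothness gives
$$J(\theta_{k+1})\ge J(\theta_k^+)-2\lambda\|g_k-\nabla J(\theta_k)\|-L\lambda^2.$$
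Together with (4), this yields
$$r(\theta_{k+1})\le(1-\beta)r(\theta_k)+2\lambda\|e_k\|+6\alpha^2.$$
Since $r(\theta_0)\le2$, Lemma B.2 shows that every run satisfies
$$\bar r\le8\chi\sum_kw_k\|e_k\|+32\,\Gamma\chi\alpha.\tag{6}$$

**Part II: The Estimation Error.** Let $\mathcal F_k$ be the history before the two trajectories of iteration $k$ are drawn. It determines $\theta_k$, $\theta_{k+1}$ and $g_k$. By Lemma A.1,
$$e_{k+1}=(1-\alpha)e_k+U-\mathbb E[U\mid\mathcal F_k],$$
and therefore
$$\mathbb E\big[\|e_{k+1}\|^2\mid\mathcal F_k\big]\le(1-\alpha)\|e_k\|^2+C\Gamma^2\alpha^2\ell^2\,(v(\theta_k)+\alpha).$$

Define $S_k=\alpha+\sum_{j\le k}w_jv(\theta_j)$. This sequence is nondecreasing, $S_k$ is $\mathcal F_k$-measurable, and $S_n=\bar v+\alpha$. Thus $x_k=\mathbb E[\|e_k\|^2/S_k]$ satisfies
$$x_{k+1}\le(1-\alpha)x_k+C\Gamma^2\alpha^2\ell^2\,\mathbb E\frac{v(\theta_k)+\alpha}{S_k}.$$
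Comparison with the integral of $1/s$ gives, on every run,
$$\sum_kw_k\frac{v(\theta_k)+\alpha}{S_k}\le\log\frac{S_n}\alpha+1\le2\ell.$$
Also, $n^{-3}x_0\le n^{-3}\Gamma^2/\alpha\le\Gamma^2\alpha^2$. Lemma B.2 with $a=\alpha$, together with $S_k\le S_n$, now gives
$$\mathbb E\frac{\sum_kw_k\|e_k\|^2}{\bar v+\alpha}\le C\Gamma^2\alpha\ell^3.\tag{7}$$

**Part III: Combining the Bounds.** Square (6), apply Jensen's inequality, and use (7). Since $\alpha=2\Gamma\chi\beta$,
$$\mathbb E\frac{\bar r^2}{\bar v+\alpha}\le C(\Gamma\chi)^2\alpha\ell^3\le\frac{C\kappa^3\ell^{11/2}}n.$$
For large enough $C_0$, both this bound and $\alpha$ are at most $\delta_n$. ∎

### C.2 Proof of Theorem 3

Truncation changes every return by at most $1/n$. Hence every frozen policy has $\mathrm{Var}(R)\le\bar\sigma^2$, where $\bar\sigma=\sigma+1/n$.

Condition on the iterates, and let $X$ be as in Lemma B.3. Then $\mathbb EX\ge J^*-\psi-\bar r-1/n$.

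Consider the return of a policy drawn from $\mathcal D$. Conditioning on $k$ shows that its variance is at least $\bar v$. Conditioning on $(k,\omega)$ shows that it is at most $\mathrm{Var}X+\bar\sigma^2$. Writing $\Xi=\bar r^2/(\bar v+\delta_n)$, we obtain
$$\bar r\le\sqrt{\Xi\,(\bar\sigma^2+\mathrm{Var}X+\delta_n)}\le\bar\sigma\sqrt\Xi+\tfrac12\big(\Xi+\mathrm{Var}X+\delta_n\big).$$
On the event of Lemma B.3, the two terms $\frac12\mathrm{Var}X$ cancel, leaving
$$J^*-\psi-J(\hat\pi)\le\bar\sigma\sqrt\Xi+\tfrac12(\Xi+\delta_n)+\frac{12\ell+2}n+80\,\bar\sigma\sqrt{\frac\ell n}.$$
The right side is nonnegative, so it also bounds the positive part. The complementary event contributes at most $2/n$ in expectation. Theorem 2 gives $\mathbb E\Xi\le\delta_n$, and the claim follows. ∎

## D Lower Bound

We prove Theorem 1. Let $M=\lfloor c_0\kappa/\log^2\kappa\rfloor$, where the small constant $c_0$ is fixed in Part III. By taking $\kappa_0$ large, we may assume that $M$ exceeds any required universal constant. Set
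$$D=\lceil2560\log M\rceil,\qquad d=10D+1\le M,\qquad A=512\epsilon\le\tfrac18.$$

### Part I: A Chain of Passwords

Write a point of $\mathbb R^d$ as $x=(t,y_0,\dots,y_9)$, with a *clock* $t\in\mathbb R$ and ten *registers* in $\mathbb R^D$. Let
$$\mathcal X=[0,M]\times[-\tfrac12,\tfrac12]^{10D}.$$
The functions below are defined on $[-1,M+1]\times[-1,1]^{10D}$ and extended to $\mathbb R^d$ by clipping each coordinate.

Draw independent uniform *passwords* $z_1,\dots,z_M\in\{\pm1\}^D$, and put
$$c_i(x)=\langle z_i,y_{i\bmod10}\rangle/D\in[-1,1].$$
Let $\phi$ be the trapezoid that equals $1$ on $[-1,5]$ and $0$ outside $(-2,6)$. Define a guide $P$, locks $W_i$ and the landscape $F$ by
$$
\begin{aligned}
P(x)&=t+2+\tfrac14\sum_i\phi(t-i)\,c_i(x),\\
W_i(x)&=\min\Big\{(t-i)_+,\ \big(\tfrac18-c_i(x)-(t-i-2)_+\big)_+\Big\},\\
F(x)&=\max\Big\{-t,\ P(x)-16(2M+6)\sum_iW_i(x)\Big\}.
\end{aligned}
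$$

We have $\sum_i\phi(t-i)\le7$ and, almost everywhere, $\sum_i|\phi'(t-i)|\le2$. Therefore
$$t+\tfrac14\le P\le t+\tfrac{15}4,\qquad \tfrac12\le\partial_tP\le\tfrac32.$$
The lock $W_i$ vanishes unless $i<t<i+25/8$. It follows that $F$ is $CM$-Lipschitz in $\|\cdot\|_\infty$ and that $-M-1\le F\le M+5$. Moreover, $F=-t$ whenever some $W_i\ge1/16$.

Define the *level* $\mathrm{lev}(x)=\max\{i:c_i(x)>1/16\}$, with $\max\emptyset=0$. Let $F^{(j)}$ be obtained from $F$ by replacing $c_i$ with $0$ for all $i\ge j$. It does not depend on $z_j,\dots,z_M$.

**Lemma D.1 (Hiding).** Let $1\le j\le M$. Then $F^{(j)}\le j+4$ everywhere. If $\mathrm{lev}(x)<j$, then $F(x)\le j+4$ and $|F(x)-F^{(j)}(x)|\le1$. If $\mathrm{lev}(x)<j-3$, then $F(x)=F^{(j)}(x)$.

*Proof.* Suppose $l=\mathrm{lev}(x)+1\le j$.

If $t\ge l+1/16$, some $i\in\{l,\dots,M\}$ has $t-i\in[1/16,2]$. For this index, $W_i\ge1/16$ in both functions, so both equal $-t$.

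If $t<l+1/16$, both functions are at most $j+4$. For $i\ge j$, we have $W_i=(t-i)_+$ in both. They therefore differ only through guide terms with $j\le i\le l+2$. There are at most three such terms, each of size at most $1/4$, and there are none if $\mathrm{lev}(x)<j-3$.

The same argument with $l=j$ bounds $F^{(j)}$ at every point. ∎

**Lemma D.2 (Robust Ascent).** Let $x\in\mathcal X$, and let $\mathcal B$ be the $\ell_\infty$-ball of radius $1/8$ around $x$. Either $F\ge M-1$ on $\mathcal B$, or there is a vector $e$ with $x+e\in\mathcal X$, $\|e\|_\infty\le1$ and $\partial_eF\ge1/48$ almost everywhere on $\mathcal B$.

*Proof.* Let
$$I=\{i\in\{1,\dots,M\}:-\tfrac12\le t-i\le4,\ c_i(x)<\tfrac14\}.$$
For $i\notin I$, the lock $W_i$ vanishes on $\mathcal B$. Indeed, either the clock stays outside the lock's range, or $c_i\ge1/8$ throughout $\mathcal B$.

If $I$ is empty, then $F=P$ on $\mathcal B$. When $t>M-1$, this gives $F\ge M-1$. Otherwise, take $e=(1,0,\dots,0)$.

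If $I$ is nonempty, then $t\ge1/2$, and the indices in $I$ use distinct registers. Let $e$ have clock component $-1/48$, component $z_i/2-y_{i\bmod10}$ in the register of each $i\in I$, and zeros elsewhere. Then $x+e\in\mathcal X$.

On $\mathcal B$, each $i\in I$ has guide weight $1$ and satisfies $\partial_ec_i=1/2-c_i(x)>1/4$. Every other index sharing its register has guide weight $0$. Hence
$$\partial_eP\ge\frac1{16}-\frac32\cdot\frac1{48}=\frac1{32}.$$
For $i\in I$, both arguments of the minimum defining $W_i$ are nonincreasing along $e$. Finally, $\partial_e(-t)=1/48$. Both arguments of the maximum defining $F$ thus increase at rate at least $1/48$. ∎

### Part II: The Policy Class and the Environments

Let $h=\lceil H\rceil$, so that $\gamma^h\ge1/8$. Set
$$\lambda_0=\frac{48\sqrt d\,\log M}{G\sqrt h},\qquad \Theta=\lambda_0\mathcal X.$$
In every state, $\pi_\theta$ plays $a=\theta+(\sqrt d/G)\,\xi$, where $\xi$ has independent standard logistic coordinates. The first two derivatives of the logistic log-density are bounded by one. Hence Assumption 1 holds with $C_1=G$ and $L_S=G^2$.

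During the first $h$ steps, the state records the time and the sum of the actions, and the reward is zero. The average of these $h$ actions, divided by $\lambda_0$ and rounded to a fine grid, is the *query* $x$. The process then enters an absorbing state labelled by an *outcome* $o\in[-1,1]$. This state pays $(1-\gamma)o/(8\gamma^h)$ per step, so the return is $o/8$.

The outcome is drawn with mean
$$\mu(x)=\frac{A}{2M}\Big(F(x)-\frac M2\Big)\in[-A,A].$$
We use three constructions, each with an associated noise level $s^2$.

- **(a) Deterministic, with $s^2=A$.** For each grid point, an outcome is drawn independently and then fixed as part of the MDP. It equals $-1$ with probability $\max\{-\mu,A/16\}$, equals $+1$ with probability $(\mu+A/16)_+$, and is $0$ otherwise.
- **(b) Deterministic, with $s^2=1$.** Outcomes are again drawn independently and fixed, but they lie in $\{\pm1\}$.
- **(c) Stochastic, with $s^2=\sigma^2$, for $\sigma\ge2A$.** A fresh outcome in $\{\pm\sigma\}$ is drawn in each trajectory. Assumption 3 holds.

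We will show that success requires
$$n\ge cM^3s^2/A^2\tag{8}$$
for all learners in cases (a) and (c), and for proper learners in case (b). This proves the theorem. In particular, when $\sigma<2A$, the term $\sigma^2/\epsilon^2$ is bounded by a constant and case (a) suffices.

Let $\nu_\mu$ denote the outcome law with mean $\mu$. Bounding relative entropy by the chi-squared divergence gives, in all three cases and for $\mu'\in[-A,-A/16]$,
$$\mathrm{KL}(\nu_{\mu'}\|\nu_\mu)\le\begin{cases}C(\mu-\mu')^2/s^2&\text{if }\mu\in[-A,-A/16],\\ CA^2/s^2&\text{for every }\mu\in[-A,A].\end{cases}\tag{9}$$

### Part III: Verification of Gradient Domination

A standard logistic variable satisfies $\mathbb Ee^{u\xi}=\pi u/\sin(\pi u)\le e^{2u^2}$ for $|u|\le1/2$. Apply Chernoff's bound with $u=1/(2\sqrt h)$ to each coordinate. Under $\pi_\theta$, the unrounded query then leaves the $\ell_\infty$-ball of radius $1/8$ around $\theta/\lambda_0$ with probability at most $4dM^{-3}\le4M^{-2}$.

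Let $\tilde F(\theta)$ be the mean of $F$ at the unrounded query. By Lemma D.2 and the bounds on $F$, every $\theta\in\Theta$ satisfies one of two alternatives:

- $\tilde F(\theta)\ge M-2$; or
- $\langle\nabla\tilde F(\theta),u-\theta\rangle\ge1/100$ for some $u\in\Theta$ with $\|u-\theta\|\le\lambda_0\sqrt d$.

A maximizer of $\tilde F$ must satisfy the first alternative. Hence the function
$$\bar J=\frac{A}{16M}\Big(\tilde F-\frac M2\Big)$$
has maximum at least $A/64=8\epsilon$. Under the first alternative, $\bar J(\theta)$ is within $7A/(16M)\le\epsilon/2$ of that maximum.

We now pass from $\bar J$ to the actual objective $J$. Fix the passwords and $\theta$. Both $J(\theta)$ and $\nabla J(\theta)$ are linear in the outcomes. As the mesh tends to zero, their means over the choice of MDP converge to $\bar J(\theta)$ and $\nabla\bar J(\theta)$, because $\mu$ is Lipschitz. Their variances are at most $(1+h^2G^2)\max_x\Pr_\theta(\text{query}=x)$, which tends to zero.

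These functions have a common Lipschitz constant and $\Theta$ is compact. The convergence in probability is therefore uniform over $\Theta$. Choose the mesh so fine that rounding changes $\mu$ by at most $\epsilon$ and that, with probability at least $0.9$,
$$\sup_\Theta|J-\bar J|\le\frac\epsilon4,\qquad \sup_\Theta\|\nabla J-\nabla\bar J\|\le\frac A{3200M\lambda_0\sqrt d}.\tag{10}$$

Under (10), we have $J^*\ge7\epsilon$ and $J^*-J\le A$ everywhere. The first alternative gives $J^*-J(\theta)\le\epsilon$. The second gives $\langle\nabla J(\theta),u-\theta\rangle\ge A/(3200M)$.

Since $\|\nabla J\|\le G\sqrt h$ and $L\ge G^2h$, every $\eta\le1/L$ satisfies $\eta\|\nabla J\|\le\lambda_0$. In the second alternative, (1) therefore yields
$$J^*-J(\theta)\le A\le6400\,M\lambda_0\sqrt d\;\|\mathcal G_\eta(\theta)\|.$$
The coefficient is at most $CM\log^2M/(G\sqrt H)$, which is at most $\chi$ for small enough $c_0$. Thus every MDP satisfying (10) is admissible.

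### Part IV: What a Successful Learner Must Find

A trajectory reveals at most the outcome of one query. In cases (a) and (b), we may assume that no query is repeated, since the learner can recall the earlier answer. Given the passwords and the past, each answer then has law $\nu_{\mu(x)}$ in all three cases. Let $\mathbb P$ denote the joint law of the instance and the interaction.

Let $\mathcal Z=\{x:F(x)>3M/8\}$. Outside $\mathcal Z$ we have $\mu\le-A/16$. Write $\hat\pi(\mathcal Z)$ for the probability that the output policy makes a query in $\mathcal Z$. Let $S$ be the event that $\hat\pi(\mathcal Z)\ge2^{-10}$ or, in case (a), that some answer equals $+1$.

Suppose the learner succeeds on all admissible instances. With probability at least $0.45$, both (10) and $J(\hat\pi)\ge3\epsilon$ hold. We check that this can rarely happen outside $S$.

- In case (c), $J(\hat\pi)\le A\hat\pi(\mathcal Z)/8<\epsilon$ outside $S$.
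- In case (b), the output belongs to the class. Hence (10) gives $J(\hat\pi)\le A\hat\pi(\mathcal Z)/8+\epsilon<2\epsilon$ outside $S$.
- In case (a), all observed outcomes are nonpositive outside $S$. Given the passwords and the interaction, an unobserved outcome is positive with probability at most $2A$, and only in $\mathcal Z$. The conditional mean of $J(\hat\pi)_+$ is thus at most $2^{-10}A/4=\epsilon/8$. By Markov's inequality, $J(\hat\pi)\ge3\epsilon$ has conditional probability at most $1/24$.

In every case, $\mathbb P(S)\ge0.4$.

### Part V: Counting Trajectories

Assume $n\le M^3s^2/A^2$, since otherwise (8) holds. Fix $1\le j\le M/4$, so that $j+4\le3M/8$. Let $\mathbb Q_j$ be the joint law of the passwords and the interaction when answers are generated from $F^{(j)}$ in place of $F$. By Lemma D.1, all answer means under $\mathbb Q_j$ are at most $-A/16$.

Under $\mathbb Q_j$, the queries and the output are independent of $z_j,\dots,z_M$. By Hoeffding's inequality, a point independent of these passwords has level at least $j$ with probability at most $Me^{-D/512}\le M^{-4}$. Lemma D.1 gives $\mathcal Z\subseteq\{\mathrm{lev}\ge j\}$, and in case (a) no answer under $\mathbb Q_j$ equals $+1$. By Markov's inequality,
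$$\mathbb Q_j(S)\le2^{10}M^{-4}\le0.1.$$

Let $N_j$ count the queries whose level lies in $\{j-3,j-2,j-1\}$, and let $m=\lfloor c_1M^2s^2/A^2\rfloor$. Stop the interaction just before the $(m+1)$-th such query is answered, if this ever happens. We compare the two joint laws of the passwords and the stopped interaction.

By Lemma D.1 and (9), an answered query contributes to the relative entropy as follows:

- nothing, if its level is below $j-3$;
- at most $CA^2/(s^2M^2)$, if it is counted by $N_j$;
- at most $CA^2/s^2$, if its level is at least $j$.

Under $\mathbb Q_j$, the expected number of queries of the last kind is at most $nM^{-4}$. The chain rule gives
$$\mathrm{KL}\big(\mathbb Q_j^{\rm stop}\,\big\|\,\mathbb P^{\rm stop}\big)\le\frac{CA^2}{s^2}\Big(\frac m{M^2}+\frac n{M^4}\Big)\le C\Big(c_1+\frac1M\Big)\le0.02,$$
provided $c_1$ is small and $M$ is large. By Pinsker's inequality, the stopped laws are within total variation distance $0.1$.

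The event $S\cap\{N_j\le m\}$ is determined by the passwords and the stopped interaction. Its probability under $\mathbb P$ is therefore at most $0.2$. Since $\mathbb P(S)\ge0.4$, we get $\mathbb P(N_j\ge m+1)\ge0.2$.

Each query is counted by at most three of the variables $N_j$. Summing over $j$,
$$3n\ge\sum_{j\le M/4}\mathbb E_{\mathbb P}N_j\ge\Big\lfloor\frac M4\Big\rfloor\cdot\frac{c_1M^2s^2}{5A^2}.$$
This proves (8) and completes the proof of Theorem 1. ∎
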